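\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]

\title{FFT Algorithms with Identical Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haynal and Haynal showed that the radix-2 flowgraph carries a large family of fast Fourier transforms (FFTs), some of them cheaper than the split-radix. The cheap members they found were irregular, and both kinds of regularity they imposed removed the savings. They left open whether another kind would keep them.

We require all $\log_2 n$ butterfly stages to be the same matrix, twiddle factors included. If the input and the output may each be permuted and scaled once, this requirement adds only $O(n)$ real operations to the optimum of the whole family. With $n$th roots of unity as twiddle factors, it allows a count of at most $\frac{125}{32}n\log_2n+O(n)$, asymptotically below the split-radix. We also classify all FFTs with identical stages and derive lower bounds. For $n\ge16$ the scaling cannot be omitted. If it is confined to one end and all factors have modulus one, the cheapest stage takes exactly $5n-16$ operations. With no scaling, the shortest possible period of the sequence of stages is the least positive integer that does not divide $\log_2n$. Throughout, $n\ge8$ is a power of two.
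\end{abstract}

\section{Introduction}

The FFT of Cooley and Tukey \cite{CT} computes a discrete Fourier transform (DFT) of size $n=2^m$ in $m$ stages of $n/2$ butterflies. In 1968 Pease \cite{Pease} arranged the computation so that all stages have the same wiring, the perfect shuffle \cite{Stone}. One bank of butterflies can then be used $m$ times. Its multiplier coefficients, or \textbf{twiddle factors}, still change from one pass to the next.

Work on the number of real additions and multiplications, or FLOPs, has led to less regular algorithms. The radix-2 FFT takes about $5n\log_2n$ FLOPs, the split-radix \cite{Yavne} takes $4n\log_2n-6n+8$, and the tangent FFT \cite{LVB,JF,Bernstein} takes $\frac{34}{9}n\log_2n+O(n)$. All three use the same flowgraph. For general circuits, Sergeev \cite{Sergeev} lowered the leading constant to $3.76875$, and Alman and Rao \cite{AR} lowered it to $3.75$. A recent preprint gives $o(n\log n)$ operations with unrestricted coefficients \cite{OpenAI}. We stay with $m$ butterfly stages and claim no record for general circuits.

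Haynal and Haynal \cite{HH} described the valid assignments of $n$th roots of unity to this flowgraph and searched them with a satisfiability solver. At size 256 they found a minimum of 6616 FLOPs, against 6664 for the split-radix. The advantage disappeared when they demanded the twiddle patterns produced by twisting, and again when they demanded conjugate pairs. They proposed looking for other forms of regularity that are compatible with the lowest counts.

This paper determines how far regularity across the stages can be taken. We call an FFT \textbf{stationary} if it applies one fixed stage $m$ times, with one permutation and scaling before the first pass and one after the last. Each multiplier in such a stage holds a single constant, and the stage needs no knowledge of the pass number. Our main result, Theorem~\ref{thm:main}, is that some stationary FFT comes within $O(n)$ FLOPs of the cheapest FFT with $m$ arbitrary butterfly stages. This holds for twiddle factors of modulus one, and also for arbitrary nonzero twiddle factors. So every saving in the leading constant that is possible on the flowgraph is possible with identical stages. The result is asymptotic, and it does not reproduce the count 6616 at size 256. In the other direction, we prove that for twiddle factors of modulus one, a stationary FFT must scale at both ends to beat even the radix-2 constant 5.

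The closest earlier construction that we know is Ozhigov's \cite{Ozhigov}. He obtains the quantum Fourier transform, up to phases on the input and output, from a fixed diagonal interaction and Hadamard gates on successive qubits. In FFT terms his twiddle factors are fixed, but they are not $n$th roots of unity and the wiring changes at each stage. Our first construction shares his key observation, that the phase coupling two index bits depends only on their distance. Moving twiddle factors across butterflies is the method of \cite{HH}; see also Johnson \cite{Johnson}. To keep the FLOP count low we borrow a marking rule from the string algorithms of Kempa and Kociumaka \cite{KK}.

After the definitions below, Section~\ref{sec:gen} constructs stationary FFTs and classifies them. Section~\ref{sec:cost} proves the upper and lower bounds on their FLOP counts. Section~\ref{sec:results} collects the consequences and treats periodic sequences of stages.

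\subsection{Definitions}

Let $n=2^m$ with $m\ge3$, let $\omega=e^{-2\pi i/n}$, and let $F=(\omega^{jk})$ be the DFT matrix. Its indices are residues modulo $n$, and we call the row index $k$ a \textbf{frequency}. A \textbf{monomial} matrix has exactly one nonzero entry in each row and each column.

\begin{definition}
The \textbf{cost} $\kappa(w)$ of multiplying by $w=a+bi\ne0$ is the first of the following values that applies:
\[
\begin{array}{cl}
0&\text{if $w$ is a power of $i$,}\\
2&\text{if $ab=0$ or $|a|=|b|=1$,}\\
4&\text{if $|a|=1$, $|b|=1$ or $|a|=|b|$,}\\
6&\text{otherwise.}
\end{array}
\]
The cost of a monomial matrix is the total cost of its nonzero entries. A factor or matrix of cost 0 is \textbf{free}.
\end{definition}

On the unit circle these are the costs 0, 4 and 6 used in \cite{HH}. Multiplication by $i$ preserves cost, and a product of two factors of cost 2 has cost at most 4. Hence $\kappa(vw)\le\kappa(v)+\kappa(w)$.

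\begin{definition}
Let $H$ be block diagonal with $n/2$ blocks $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, the \textbf{butterflies}. A \textbf{stage} is a product $A=\Pi H\Pi'$ with $\Pi$ and $\Pi'$ monomial. It takes $2n+\kappa(\Pi)+\kappa(\Pi')$ FLOPs. An \textbf{FFT} is a factorization
\[
F=\Pi_1A_m\cdots A_1\Pi_0
\]
into stages $A_t$ and monomial \textbf{corrections} $\Pi_0,\Pi_1$. Its FLOP count is that of the stages plus the cost of the corrections. It is \textbf{stationary} if $A_1=\dots=A_m$.
\end{definition}

In the \textbf{unit model}, the nonzero entries of all these monomial matrices have modulus one. In the \textbf{general model} they are arbitrary. A statement that names neither model holds in each. We write $T(n)$ for the lowest FLOP count of an FFT in the model at hand.

The unit model contains the family searched in \cite{HH}, where the two outputs of a node share one twiddle factor up to a power of $i$. In this model the number of stages is forced, since $|\det A_t|=2^{n/2}$ and $|\det F|=2^{mn/2}$.

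\section{A Shift-Register Representation for Generating Stationary FFTs}
\label{sec:gen}

We first label the nodes of any FFT by binary words, so that following a path amounts to shifting a register. Stationary FFTs are then easy to write down.

\subsection{Flowgraph Properties}

A product of matrices has a flowgraph with one edge for each nonzero entry. Suppose that $n=q^r$ and that a product of $r$ matrices, each with at most $q$ nonzero entries per column, has no zero entry. At most $n$ paths leave each input, and all $n$ outputs must be reached. So \emph{exactly one path joins each input to each output}.

The next property is a form of the equality case of the discrete uncertainty principle \cite{DS}.

\begin{prop}\label{prop:rect}
Let $q$ divide $n$, let $\Pi$ be monomial, and let $\Pi F=LK$ with $L$ and $K$ square. Suppose that each row of $K$ has at most $q$ nonzero entries and each column of $L$ has at most $n/q$. Then the indices $v$ can be labeled bijectively by pairs $(a,b)\in\mathbb Z_{n/q}\times\mathbb Z_q$ as follows. Row $v$ of $K$ has support $\{j\equiv a \bmod n/q\}$, and column $v$ of $L$ is nonzero exactly in the rows of frequency $k\equiv b\bmod q$.
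\end{prop}

\begin{proof}
The product $LK$ is a sum of $n$ terms, column $v$ of $L$ times row $v$ of $K$. Each term has at most $n$ nonzero entries, and $\Pi F$ has $n^2$. So the supports of the terms partition the matrix into rectangles with $n/q$ rows and $q$ columns, and $\Pi F$ has rank one on each rectangle.

Rank one means that $(j-j')(k-k')\equiv0\bmod n$ for all columns $j,j'$ and frequencies $k,k'$ of the rectangle. The subgroups of $\mathbb Z_n$ generated by the two sets of differences therefore annihilate each other, so the product of their orders is at most $n$. Their orders are at least $q$ and $n/q$. Equality follows, and both sides of the rectangle are cosets. The $n$ rectangles are disjoint, so each pair of cosets occurs once.
\end{proof}

For a binary word $z$, let $[z]$ be the integer it represents, with the most significant digit first. Let $z^-$ be $z$ without its last letter, and let $z^+$ be $z$ without its first letter. We identify a word of length $m$ with the index $[z]$. The stage of Pease, without twiddle factors, is
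\[
(Wa)_{2j+b}=a_j+(-1)^ba_{j+n/2},\qquad 0\le j<n/2,\quad b\in\{0,1\}.
\]
An edge of $W$ deletes the first letter of a word and appends a new one. Its weight is $-1$ if both of these letters are 1, and it is 1 otherwise.

Write an input index as $j=[x_1\cdots x_m]$ and a frequency as $k=[y_m\cdots y_1]$. Let $R$ be the bit reversal that moves row $k$ to row $y=y_1\cdots y_m$. After $t$ passes through $W$, the path from $x$ to $y$ is at the word
\[
z^t=x_{t+1}\cdots x_m\,y_1\cdots y_t ,
\]
which we call a \textbf{node in row $t$}.

\begin{prop}\label{prop:standard}
Every FFT can be rewritten, with no increase in FLOP count, as
\begin{equation}\label{eq:standard}
RF=D_mWD_{m-1}W\cdots D_1WD_0
\end{equation}
with $D_t$ diagonal. The total cost of $D_1,\dots,D_{m-1}$ is at most the total cost of the twiddle factors in the original stages.
\end{prop}

\begin{proof}
Cut the product after stage $t$ and apply Property~\ref{prop:rect} with $q=2^t$. The path from $j$ to $k$ passes through the index labeled $(j\bmod 2^{m-t},\,k\bmod 2^t)$. Renumber this index as $z^t$. Every edge lies on a path from an input to an output, so each stage now has the same support as $W$. Exchanging the inputs or the outputs of a butterfly changes only signs. Each stage is therefore $W$ between two diagonal matrices that hold its original twiddle factors up to sign. Merging adjacent diagonal matrices does not increase the cost.
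\end{proof}

Put $\theta_d=e^{-2\pi i/2^{d+1}}$, and for words $x,y$ of any length $r$ put
\[
\Phi_r(x,y)=\prod_{1\le t<s\le r}\theta_{s-t}^{\,y_tx_s}.
\]
Expanding $jk$ in binary gives $\omega^{jk}=(-1)^{x_1y_1+\dots+x_my_m}\,\Phi_m(x,y)$. The edges of $W$ supply the sign. If $d_t(z)$ is the entry of $D_t$ at $z$, then \eqref{eq:standard} says exactly that $\prod_{t=0}^m d_t(z^t)=\Phi_m(x,y)$ for all $x$ and $y$.

\subsection{Generating a Stationary FFT}

\begin{theorem}\label{thm:gen}
Let $g$ be any function from $\{0,1\}^{m-1}$ to the nonzero complex numbers, and let $D$ be diagonal with entries
\begin{equation}\label{eq:d}
d(z)=\omega^{z_m[z^-]}\,\frac{g(z^+)}{g(z^-)} .
\end{equation}
Then the entry of $(DW)^m$ in row $y$ and column $x$ is
\[
\omega^{Q(y)}\,\frac{g(y^+)}{g(x^+)}\;\omega^{jk},
\qquad\text{where }Q(y)=\sum_{s<t}2^{t-s-1}y_sy_t .
\]
Thus $DW$ is the stage of a stationary FFT. If the values of $g$ are $n$th roots of unity, so are all twiddle factors and all nonzero entries of the corrections.
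\end{theorem}

\begin{proof}
We multiply $d(z^t)$ over $t=1,\dots,m$. Since $(z^t)^-=(z^{t-1})^+$, the values of $g$ telescope to $g(y^+)/g(x^+)$. Also
\[
[(z^t)^-]=\sum_{s>t}2^{m-1-(s-t)}x_s+\sum_{s<t}2^{t-s-1}y_s ,
\]
and $\omega^{2^{m-1-d}}=\theta_d$. The first sums contribute $\Phi_m(x,y)$ and the second sums contribute $\omega^{Q(y)}$. The factor that depends on $x$ alone is removed by $\Pi_0$, and the factor that depends on $y$ alone is removed by $\Pi_1$.
\end{proof}

\begin{example}\label{ex:radix2}
With $g=1$ there is no input correction, and one pass computes
\[
a'_{2j}=a_j+a_{j+n/2},\qquad a'_{2j+1}=\omega^j(a_j-a_{j+n/2}),\qquad 0\le j<n/2 .
\]
Two of the factors $\omega^j$ are free and two cost 4, so a pass takes $5n-16$ FLOPs. For $n=8$, three passes return
\[
X(0),\ X(4),\ X(2),\ \omega X(6),\ X(1),\ \omega^2X(5),\ \omega X(3),\ \omega^4X(7),
\]
where $X=Fa$.
\end{example}

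\begin{example}\label{ex:split}
There is also a stationary form of the split-radix. Call a word $u$ of length $m-1$ \textbf{active} if it ends in a maximal run of 1s of odd length. Let $g(u)=\omega^{-\lfloor[u]/2\rfloor}$ for active $u$, and let $g(u)=1$ otherwise. For $j=[u]$, equation \eqref{eq:d} gives
\[
\bigl(d(2j),\,d(2j+1)\bigr)=
\begin{cases}
\bigl(\omega^{(j-1)/2},\ \omega^{(3j-1)/2}\bigr)&\text{if $u$ is active,}\\[2pt]
\bigl(1,\ (-i)^{\lfloor 4j/n\rfloor}\bigr)&\text{otherwise,}
\end{cases}
\]
with the one exception $d(n-1)=\omega^{n/2-1}$. There are $(n/2+(-1)^m)/3$ active words, and $d(2)=1$. So fewer than $n/3$ twiddle factors have any cost, and a pass takes fewer than $4n$ FLOPs.
\end{example}

\subsection{The Whole Family}

Lower bounds must allow for other wirings. If $F=\Pi_1A^m\Pi_0$, then
\begin{equation}\label{eq:conj}
B=\Pi_0^{-1}A\Pi_0\quad\text{satisfies}\quad B^m=(\Pi_1\Pi_0)^{-1}F .
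\end{equation}
The next theorem with $q=2$ therefore describes every stationary FFT, up to conjugation of the stage by a monomial matrix. Larger $q$ will be needed in Section~\ref{sec:period}. We write $\mathbf e_j$ for the standard basis vectors.

\begin{theorem}\label{thm:class}
Let $n=q^r$ with $r\ge2$, and let $B$ have at most $q$ nonzero entries in each row and each column. Then $B^r=\Pi F$ for some monomial $\Pi$ if and only if
\begin{equation}\label{eq:affine}
B\mathbf e_j=\sum_{b=0}^{q-1}\lambda_b\,\omega^{\nu_bj}\,\mathbf e_{qu_bj+c_b}\qquad\text{for all }j,
\end{equation}
where $\lambda_b\ne0$, the integers $u_b$ are odd, $\nu_b\equiv b\bmod q$, and the integers $c_b$ are distinct modulo $q$.
\end{theorem}

\begin{proof}
First assume \eqref{eq:affine}. A path from $j$ is given by a sequence of choices $b_1,\dots,b_r$. After $t$ steps it is at $q^tU_tj+C_t$, where $U_t=u_{b_1}\cdots u_{b_t}$ and $C_t$ does not depend on $j$. So it ends at $C_r$. Its weight is a nonzero constant times $\omega^{kj}$, with $k=\sum_t\nu_{b_t}q^{t-1}U_{t-1}$. Reading $k$ modulo $q,q^2,\dots$ recovers $b_1,b_2,\dots$ in turn. Reading $C_r$ in the same way recovers $b_r,b_{r-1},\dots$. Hence the rows of $B^r$ are nonzero multiples of the $n$ different rows of $F$.

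Conversely, let $B^r=\Pi F$, and write its entry in row $v$ and column $j$ as $\mu_v\omega^{k(v)j}$. This entry is the weight of the unique path of length $r$ from $j$ to $v$. We use Property~\ref{prop:rect} twice.

Take $K=B$ and $L=B^{r-1}$, and let $\phi_b(j)$ be the index labeled $(j\bmod n/q,\,b)$. Then the successors of $j$ are $\phi_0(j),\dots,\phi_{q-1}(j)$. The path from $j$ to $v$ begins with the step to $\phi_b(j)$, where $b\equiv k(v)\bmod q$. Next take $K=B^{r-1}$ and $L=B$, with $n/q$ in place of $q$. This shows that as $w$ runs over the successors of any index, $k(w)$ runs over a full residue class modulo $n/q$.

Fix $b$, an index $v$ with $k(v)\equiv b\bmod q$, and a successor $w$ of $v$. Extend the path from $j$ to $v$ by the step to $w$. Splitting off either the last step or the first step gives
\begin{equation}\label{eq:shift}
B_{w,v}\,\mu_v\,\omega^{k(v)j}=\mu_w\,\omega^{k(w)\phi_b(j)}\,B_{\phi_b(j),j}\qquad\text{for all }j .
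\end{equation}
Compare \eqref{eq:shift} for two successors of $v$ whose frequencies differ by $n/q$. It follows that $\omega^{(n/q)\phi_b(j)}$ does not depend on $j$. Hence $\phi_b(j)=c_b+q\psi(j)$, with $c_b=\phi_b(0)$ and $\psi(0)=0$.

Now divide an instance of \eqref{eq:shift} with $k(v)=b+q$ by one with $k(v)=b$. For some integer $\delta$, the quantity $\omega^{qj-\delta q\psi(j)}$ does not depend on $j$. It equals 1 at $j=0$, so $\delta\psi(j)\equiv j\bmod n/q$. The case $j=1$ shows that $\delta$ is odd. Thus $\psi(j)\equiv u_bj\bmod n/q$ for an odd $u_b$.

Substituting in \eqref{eq:shift} gives $B_{\phi_b(j),j}=\lambda_b\omega^{\nu_bj}$, with $\nu_b=k(v)-qu_bk(w)\equiv b\bmod q$. Finally, the image of $\phi_b$ is the class of $c_b$ modulo $q$. These images are disjoint, so the $c_b$ are distinct modulo $q$.
\end{proof}

\begin{prop}\label{prop:pairs}
In Theorem~\ref{thm:class}, the nonzero entries of $\Pi$ include $n/q$ disjoint pairs whose quotients are all different.
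\end{prop}

\begin{proof}
The entries $\mu_v$ are the weights of the paths of length $r$ from 0. By uniqueness of paths, the $n/q$ paths of length $r-1$ from 0 end at different indices $j$. Extend each by the two choices $b=0$ and $b=1$. The quotient of the two weights is $(\lambda_1/\lambda_0)\omega^{(\nu_1-\nu_0)j}$. It determines $j$, because $\nu_1-\nu_0$ is odd.
\end{proof}

\section{The Lowest FLOP Count of a Stationary FFT}
\label{sec:cost}

We first show that a cheap stage needs both corrections. We then show that with both of them, a stationary FFT attains the optimal leading constant.

\subsection{The Need for Corrections}

\begin{theorem}\label{thm:lower}
In every stationary FFT, the two corrections together have at least $n/2-4$ nonzero entries that are not free. In the unit model, if either correction is free, then the stage takes at least $5n-16$ FLOPs, and this bound is attained.
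\end{theorem}

\begin{proof}
Apply Property~\ref{prop:pairs} to \eqref{eq:conj}, with $q=2$. At most four of the $n/2$ quotients are powers of $i$. So at least $n/2-4$ nonzero entries of $\Pi_1\Pi_0$ are not free. Each is the product of its own entry of $\Pi_1$ and its own entry of $\Pi_0$, which proves the first claim.

For the second claim we may assume that $\Pi_0$ is free, by transposing the factorization if necessary. Then $B$ in \eqref{eq:conj} is a stage with the same FLOP count as $A$, and it has the form \eqref{eq:affine}. Its butterflies have inputs $j$ and $j+n/2$, for $0\le j<n/2$. Comparing the two entries of column $j$ shows that the output twiddle factors $w_0,w_1$ of this butterfly satisfy
\[
w_1/w_0=\pm(\lambda_1/\lambda_0)\,\omega^{(\nu_1-\nu_0)j}.
\]
These $n/2$ quotients are different even up to sign. At most two are free, and at most two more cost 4. On the unit circle, $\kappa(w_0)+\kappa(w_1)\ge\kappa(w_1/w_0)$. The stage therefore takes at least $2n+6(n/2-4)+8=5n-16$ FLOPs. Example~\ref{ex:radix2} attains this.
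\end{proof}

\subsection{Scaled FFTs}

Our construction is assembled from small FFTs whose inputs and outputs may carry arbitrary weights.

\begin{definition}
A \textbf{scaled FFT of order $r\ge1$} is a list of twiddle factor functions $d_1,\dots,d_{r-1}$ on $\{0,1\}^r$ such that
\[
\prod_{t=1}^{r-1}d_t(z^t)=\alpha(x)\,\beta(y)\,\Phi_r(x,y)\qquad\text{for all }x,y\in\{0,1\}^r .
\]
Here $z^t=x_{t+1}\cdots x_ry_1\cdots y_t$, and $\alpha,\beta$ are any functions with values allowed by the model. Let $h(r)$ be the least possible value of $2^{-r}\sum_{t,z}\kappa(d_t(z))$.
\end{definition}

\begin{prop}\label{prop:limit}
The limit $\eta=\lim h(r)/r$ exists, and for every $r\ge1$,
\[
\eta r-6(1-2^{-r})\le h(r)\le\eta r .
\]
\end{prop}

\begin{proof}
We show that
\begin{equation}\label{eq:add}
h(r)+h(s)\le h(r+s)\le h(r)+h(s)+6(1-2^{-s}).
\end{equation}
Split words of length $r+s$ as $x=x'x''$ and $y=y'y''$, with $x'$ and $y'$ of length $r$. Then $\Phi_{r+s}(x,y)=\Phi_r(x',y')\,\Phi_s(x'',y'')\,\Psi(x'',y')$, where $\Psi$ collects the remaining factors.

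Take a scaled FFT of order $r+s$, and fix $x''$ and $y''$. The rows $t\ge r$ then contribute a function of $y'$ alone, so the rows $t<r$ form a scaled FFT of order $r$. As $x''$ varies, these scaled FFTs use each node of the rows $t<r$ once. In the same way, fixing $x'$ and $y'$ divides the rows $t>r$ into $2^r$ scaled FFTs of order $s$. This proves the left inequality.

For the right inequality, fill the rows $t<r$ with copies of an optimal scaled FFT of order $r$, with weights $\alpha',\beta'$. Fill the rows $t>r$ with copies of an optimal one of order $s$, with weights $\alpha'',\beta''$. Let $\xi(x'',y')=\Psi(x'',y')/(\alpha''(x'')\beta'(y'))$, and give the node $x''y'$ of row $r$ the twiddle factor $\xi(x'',y')/\xi(0,y')$. The result is a scaled FFT. In row $r$, the nodes with $x''=0$ are free and the others cost at most 6.

By the left inequality and Fekete's lemma, $h(r)/r$ tends to its supremum $\eta$, which is at most 6. The right inequality gives $h(ts)\le t\,(h(s)+6(1-2^{-s}))$. Dividing by $t$ and letting $t$ grow completes the proof.
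\end{proof}

We set $\gamma=2+\eta$. This constant depends only on the model. The next property expresses a scaled FFT by one weight per butterfly, as the weights on base do in \cite{HH}. For $z^t=x_{t+1}\cdots x_ry_1\cdots y_t$, let
\[
\varepsilon_t(z^t)=\prod_{s=t+1}^{r}\theta_{s-t}^{\,y_tx_s}.
\]
These are the radix-2 twiddle factors, and their product over $t$ is $\Phi_r(x,y)$.

\begin{prop}\label{prop:gauge}
The scaled FFTs of order $r$ are exactly the lists
\[
d_t(z)=\varepsilon_t(z)\,g_{t+1}(z^+)/g_t(z^-),
\]
where $g_1,\dots,g_r$ are functions on $\{0,1\}^{r-1}$ with values allowed by the model. In the unit model, $h(r)$ is attained with all these values $N$th roots of unity, where $N=\max(8,2^r)$.
\end{prop}

\begin{proof}
Any such list is a scaled FFT, by telescoping. Conversely, given a scaled FFT, put $f_t=d_t/\varepsilon_t$. For $1\le t\le r$,
\[
\frac{1}{\alpha(x)}\prod_{s<t}f_s(z^s)=\beta(y)\prod_{s\ge t}f_s(z^s)^{-1}.
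\]
The left side does not involve $y_t,\dots,y_r$, and the right side does not involve $x_1,\dots,x_t$. So the common value is a function $g_t$ of the word $x_{t+1}\cdots x_ry_1\cdots y_{t-1}$, and $f_t(z)=g_{t+1}(z^+)/g_t(z^-)$.

In the unit model, choose a representative of each coset of the $N$th roots of unity in the circle. Divide every value of every $g_t$ by its representative. A twiddle factor of cost below 6 is an eighth root of unity, so its two $g$-values lie in one coset and it does not change. The other twiddle factors already had the greatest possible cost.
\end{proof}

\subsection{Partitioning Without a Pass Counter}

An ordinary FFT can be cut into scaled FFTs at chosen rows. A stationary FFT cannot single out any row. We therefore cut at chosen \emph{words}, recognized by their middle letters. During a few consecutive passes those letters are only shifted, so they can serve as a local clock. The following rule is the one behind the synchronizing sets of \cite{KK}. A subword always means a block of consecutive letters.

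\begin{prop}\label{prop:mark}
For every $\tau\ge1$ there is a set $\mathcal M\subseteq\{0,1\}^{2\tau}$ of density at most $6/(\tau+1)$ such that every word of length $3\tau-1$ has a subword in $\mathcal M$.
\end{prop}

\begin{proof}
Fix a linear order on $\{0,1\}^\tau$. A word of length $2\tau$ has $\tau+1$ subwords of length $\tau$. Put it in $\mathcal M$ if the first or the last of these is minimal among them.

A word of length $3\tau-1$ has $2\tau$ subwords of length $\tau$. Let a minimal one start at position $l$. If $l\le\tau$, a member of $\mathcal M$ starts at $l$. Otherwise one starts at $l-\tau$.

Now choose the order and a word of length $2\tau$ uniformly at random. Two subwords at given different positions are equal with probability $2^{-\tau}$. If all $\tau+1$ subwords differ, the word lies in $\mathcal M$ with probability $2/(\tau+1)$. So some order gives density at most
\[
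\frac{2}{\tau+1}+\binom{\tau+1}{2}2^{-\tau}\le\frac{6}{\tau+1},
\]
where we used $\tau(\tau+1)^2\le 2^{\tau+3}$.
\end{proof}

\subsection{An Asymptotically Optimal Stage}

\begin{theorem}\label{thm:main}
In each of the two models, the following hold.
\begin{enumerate}
\item[(a)] The $m$ stages of any FFT together take at least $\gamma nm-6n$ FLOPs.
\item[(b)] For every integer $\tau$ with $1\le\tau\le m/6$, there is a stationary FFT whose stage $DW$ takes at most $\bigl(\gamma+\frac{36}{\tau+1}\bigr)n$ FLOPs. In the unit model it uses only $n$th roots of unity.
\end{enumerate}
Consequently $T(n)=\gamma n\log_2n+O(n)$, and some stationary FFT takes $T(n)+O(n)$ FLOPs, corrections included.
\end{theorem}

\begin{proof}
For (a), rewrite the FFT as in Property~\ref{prop:standard}. Then $D_1,\dots,D_{m-1}$ form a scaled FFT of order $m$. So the stages take at least $2nm+nh(m)$ FLOPs, and Property~\ref{prop:limit} applies.

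For (b), we choose the function $g$ in Theorem~\ref{thm:gen}. Every choice gives a correct algorithm, so only the cost has to be checked. This takes three steps.

\emph{Types.} Call position $l$ of a word \textbf{marked} if the subword of length $2\tau$ starting there lies in $\mathcal M$. Among any $\tau$ consecutive positions at which such a subword starts, one is marked. For a word $u$ of length $m-1$, let $2\tau-s$ be the last marked position before $2\tau$, and let $2\tau-s+r$ be the next marked position. Then $1\le s\le r\le\tau$. We call $(r,s)$ the \textbf{type} of $u$. It depends only on the letters in positions $\tau,\dots,5\tau-2$.

Call a word $z$ of length $m$ a \textbf{cut} if its position $2\tau$ is marked. Suppose that $z$ is not a cut and that $z^-$ has type $(r,s)$. Then $s<r$. Deleting the first letter moves each mark one place to the left, so $z^+$ has type $(r,s+1)$.

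\emph{Weights.} For each $r\le\tau$, fix an optimal scaled FFT $d^{(r)}_1,\dots,d^{(r)}_{r-1}$ of order $r$, with functions $g^{(r)}_t$ as in Property~\ref{prop:gauge}. Write a word $u$ of type $(r,s)$ as
\[
u=x_{s+1}\cdots x_r\;v\;y_1\cdots y_{s-1},
\]
where $v$ has length $m-r$, and define
\[
g(u)=g^{(r)}_s(x_{s+1}\cdots x_r\,y_1\cdots y_{s-1})\prod_{t=1}^{s-1}\omega^{-y_t[v\,y_1\cdots y_{t-1}]} .
\]
In the unit model we use the root-of-unity choice in Property~\ref{prop:gauge}, so that $g(u)$ is an $n$th root of unity.

Suppose that $z$ is not a cut and that $z^-$ has type $(r,s)$. Write $z=x_{s+1}\cdots x_r\,v\,y_1\cdots y_s$, and let $\bar z=x_{s+1}\cdots x_r\,y_1\cdots y_s$. The words $z^-$ and $z^+$ have the same middle part $v$, so
\[
\frac{g(z^+)}{g(z^-)}=\frac{g^{(r)}_{s+1}(\bar z^+)}{g^{(r)}_s(\bar z^-)}\;\omega^{-y_s[v\,y_1\cdots y_{s-1}]} .
\]
Separating the first $r-s$ digits of $[z^-]$ from the others gives
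\[
\omega^{z_m[z^-]}=\varepsilon_s(\bar z)\;\omega^{y_s[v\,y_1\cdots y_{s-1}]} .
\]
Multiplying these two equations, we obtain from \eqref{eq:d} that
\begin{equation}\label{eq:local}
d(z)=d^{(r)}_s(\bar z).
\end{equation}

\emph{Cost.} Choose $z$ uniformly at random. It is a cut with probability at most $6/(\tau+1)$, and a cut costs at most 6.

The word $z^-$ has type $(r,s)$ exactly when two specified positions at distance $r$ are marked and none between them is. The probability $p_r$ of this event does not depend on $s$. Every word has one type, so $\sum_r rp_r=1$.

For $s<r$, the word $\bar z$ is made of letters among the first $\tau-1$ and the last $\tau-1$ letters of $z$. As $m\ge6\tau$, none of these affects the type. Given the type, $\bar z$ is therefore uniform on $\{0,1\}^r$. By \eqref{eq:local} and Property~\ref{prop:limit},
\[
\frac{\kappa(D)}{n}\le\frac{36}{\tau+1}+\sum_{r\le\tau}p_r\,h(r)\le\frac{36}{\tau+1}+\eta\sum_{r\le\tau}rp_r=\frac{36}{\tau+1}+\eta .
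\]
Adding the $2n$ FLOPs of the butterflies proves (b).

Finally, for $m\ge6$ take $\tau=\lfloor m/6\rfloor$. The $m$ passes take at most $\gamma nm+216n$ FLOPs, and the corrections cost at most $12n$. Together with (a), this proves the last assertion. The sizes with $m<6$ are covered by Example~\ref{ex:radix2}.
\end{proof}

\begin{example}\label{ex:16}
We bound $\gamma$ in the unit model with a scaled FFT of order 4. Put the free factors $\theta_1^{y_1x_2}$ and $\theta_1^{y_3x_4}$ in rows 1 and 3. The rest of $\Phi_4$ is $\theta_3^{JK}$, where $J=2x_3+x_4$ and $K=y_1+2y_2$. Put it in row 2. Multiply it by $\theta_3^2$ when $J=2$, and by a further $\theta_3^2$ when $K=2$. These extra factors only change $\alpha$ and $\beta$. Modulo 4, the exponents of $\theta_3$ are now
\[
\begin{array}{c|cccc}
 &K=0&1&2&3\\\hline
J=0&0&0&2&0\\
1&0&1&0&3\\
2&2&0&0&0\\
3&0&3&0&1
\end{array}
\]
Two entries cost 4 and four cost 6, so $h(4)\le32/16=2$. Property~\ref{prop:limit} gives $4\eta\le2+\frac{45}{8}$, that is, $\gamma\le\frac{125}{32}$.
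\end{example}

\section{Results}
\label{sec:results}

Table~\ref{tab:results} collects the bounds for the unit model. The lower bounds hold for every wiring. The upper bounds use the perfect shuffle and $n$th roots of unity. In particular, a stationary FFT can take at most $\frac{125}{32}n\log_2n+O(n)$ FLOPs, which is below the split-radix count for all sufficiently large $n$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Corrections that may have cost}&\textbf{Lowest FLOPs per pass}&\textbf{Source}\\\hline
Neither&No such FFT for $n\ge16$&Theorem~\ref{thm:lower}\\\hline
One&Exactly $5n-16$&Theorem~\ref{thm:lower}\\\hline
Both&$\gamma n+O(n/\log n)$, $\gamma\le125/32$&Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Stationary FFTs in the Unit Model}
\label{tab:results}
\end{table}

The tangent FFT \cite{JF,Bernstein} keeps the butterflies of the split-radix and rescales its twiddle factors. It is an FFT of the general model with $\frac{34}{9}n\log_2n+O(n)$ FLOPs. Hence $\gamma\le\frac{34}{9}$ in that model, and a stationary FFT matches or improves on this leading constant.

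\subsection{Periodic FFTs Without Corrections}
\label{sec:period}

If corrections are forbidden, the stages cannot all be equal. They can still repeat, and we can say exactly which periods occur.

\begin{theorem}\label{thm:period}
Let $1\le p<m$. There are stages with $F=A_m\cdots A_1$ and $A_{t+p}=A_t$ for $1\le t\le m-p$ if and only if $p$ does not divide $m$. When $p$ divides $m$, there are none even if the inputs and outputs may be permuted. Otherwise the stages can be chosen to take at most $T(n)+O(nm/p)$ FLOPs in total, with $n$th roots of unity in the unit model.
\end{theorem}

\begin{proof}
Suppose that $m=pr$ and that $F=P_1A_m\cdots A_1P_0$, with permutation matrices $P_0,P_1$ and stages of period $p$. The matrix $B=P_0^{-1}A_p\cdots A_1P_0$ has at most $q=2^p$ nonzero entries in each row and column, and $B^r=(P_1P_0)^{-1}F$. By Property~\ref{prop:pairs}, the nonzero entries of $(P_1P_0)^{-1}$ have at least $n/q\ge2$ different quotients. This is impossible for a permutation matrix.

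Suppose that $p$ does not divide $m$. Take a stationary FFT $F=\Pi_1A^m\Pi_0$ with $T(n)+O(n)$ FLOPs from Theorem~\ref{thm:main}. Let $G_t=\Pi_0^{-1}$ if $t\equiv0\bmod p$, let $G_t=\Pi_1$ if $t\equiv m\bmod p$, and let $G_t=I$ otherwise. The stages $A_t=G_tAG_{t-1}^{-1}$ have period $p$, and their product is $G_mA^mG_0^{-1}=F$. Only $O(m/p)$ of them differ from $A$, and no stage takes more than $14n$ FLOPs.
\end{proof}

\begin{example}
For odd $m$, two stages used alternately compute the DFT exactly, with input and output in natural order. At size 256 the shortest period is 3, and at size 4096 it is 5.
\end{example}

\subsection{Algorithm Design}

Haynal and Haynal also asked whether their cheapest solutions have succinct descriptions. Theorem~\ref{thm:main} gives an asymptotic answer. For fixed $\tau$, the set $\mathcal M$ and the functions $g^{(r)}_t$ form a finite table that does not depend on $n$. That table and formula \eqref{eq:d} describe a stationary FFT for every $n\ge2^{6\tau}$, with leading constant within $36/(\tau+1)$ of the optimum.

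We have not optimized the $O(n)$ term, and our bound on it is too large to show a saving at practical sizes. At such sizes the explicit stages are more relevant. Example~\ref{ex:split} needs fewer than $n/3$ multipliers, each by a fixed constant. Example~\ref{ex:radix2} needs no scaling if only the magnitudes $|X(k)|$ are wanted.

\section{Conclusions and Future Work}

Among FFTs with $\log_2n$ butterfly stages, making all stages identical does not change the optimal leading constant, provided the data may be permuted and scaled once at each end. With twiddle factors of modulus one, giving up one scaling raises the constant to 5. Giving up both is impossible for $n\ge16$, and the shortest period of an FFT with no scaling is the least nondivisor of $\log_2n$.

Our proofs compare the stationary optimum with the unrestricted one without evaluating either. The value of $\gamma$ is not determined here, and we do not expect $\frac{125}{32}$ to be sharp. We also do not know whether an overhead of order $n$ is necessary. Small cases look suitable for the search methods of \cite{HH}, since \eqref{eq:d} has $n/2$ unknown weights where the whole flowgraph has $\frac n2\log_2n$.

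\end{document}
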